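# Optimal Convergence Rate for Smooth Convex Programs on a Bounded Set When Each Function Has Its Own Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex programs with $m$ constraints over a given compact convex set, with known optimal value. Each function is smooth in its own given Euclidean seminorm, and these seminorms are unrelated. Merging them into one norm, as existing accelerated methods require, costs a factor $m$. We present an algorithm whose error after $N$ evaluations is $O(\log m/N^2)$ for all functions at once, each on its own scale. For large $m$, large dimension and $N\ge\log m$, this is optimal up to a constant among all randomized methods that evaluate the functions at one point of the set at a time.

For harmonically convex programs whose Hessians are known within a factor $\kappa$, relative accuracy $\epsilon$ is reached in $O(\sqrt{\kappa\log m/\epsilon})$ evaluations. This is optimal in the same sense if $m^{-1/14}\le\epsilon\le1/32$ and $\kappa\ge\max\{2^{15},\log m/\epsilon\}$. The upper bound extends to uniformly convex geometries, to Hölder smoothness and, with a squared logarithm, to matrix inequalities.

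**Key Words:** Convex programming, harmonic convexity, acceleration, level method, oracle complexity.

## 1 Introduction

Two early extensions of interior point methods beyond quadratic programming rest on the same hypothesis. Mehrotra and Sun (Ref. 1) used it for a path-following method. Zhang (Ref. 2), who named it harmonic convexity, used it for the algorithm of Iri and Imai (Ref. 3). It asks that any two Hessians of the same function agree within a factor $\lambda$. For a program with $m$ constraints, a bounded feasible set and a known optimal value, Ref. 2 obtains a bound of $O(m\lambda^4)$ iterations per bit of accuracy. A closely related condition is now known as Hessian stability (Ref. 4). The hypothesis never compares one function with another, so each function brings its own metric. We ask how much it costs to serve all these metrics at once.

When a single norm fits all the functions, much is known. The optimal rates for one function go back to Nemirovski and Yudin (Ref. 5) and Nesterov (Ref. 6); see also Guzmán and Nemirovski (Ref. 7). Accelerated methods for functional constraints are given in Ref. 6 and by Doikov and Nesterov (Ref. 8), Zhang and Lan (Ref. 9), and Deng, Lan and Lin (Ref. 10). Zoll and Grimmer (Ref. 11) allow the degree of smoothness to vary from function to function. Recent work also treats a norm that does not match the domain (Ref. 12). Each of these results measures smoothness in one norm.

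Suppose instead that the $i$-th function is $L_i$-smooth in a Euclidean seminorm in which the domain has diameter $R_i$. Adding the normalized squared seminorms and applying an accelerated method gives errors $O(mL_iR_i^2/N^2)$ after $N$ evaluations. Conditional gradient arguments (cf. Ref. 8) give $O(L_iR_i^2/N)$. As far as we know, the smaller of these is the best available bound, so nothing is gained from acceleration until $N>m$. A better choice of common norm does not repair this. Indeed, on $[-1,1]^m$, a function that is 1-strongly convex along each coordinate varies by at least $m/2$.

We show that, on a given compact domain and with a known optimal value, the correct order is

$$L_iR_i^2\,\frac{\min\{\log m,N\}}{N^2}.$$

The upper bound (Theorem 3.1) is more general. Each function may have its own uniformly convex geometry and its own Hölder exponent, and it converges at the classical rate for that pair up to a logarithmic factor. On a box or a spectral norm ball the Euclidean metrics need not be known, and the overhead is polylogarithmic in the dimension for any number of constraints (Theorems 3.3 and 4.2). A nonlinear matrix inequality of order $\nu$ costs a factor $\log^2\nu$ (Theorem 4.1).

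The lower bound (Theorem 5.1) concerns smooth scalar constraints with Euclidean metrics, for large $m$ and large dimension. It holds for randomized methods that receive derivatives of every order at points of the domain. It also determines the complexity of harmonically convex programming, up to a constant, in the range stated in the abstract.

We count evaluations throughout. An iteration solves an explicit convex subproblem, and the constraints are met approximately. At very high accuracy, linearly convergent methods such as those of Refs. 1, 2 and 8 remain preferable.

With its weights frozen, our algorithm is an accelerated level method in the style of Lan (Ref. 13) and Ref. 10, with the restricted memory of Ben-Tal and Nemirovski (Ref. 14). The weights follow a multiplicative rule (cf. Ref. 15). An adaptively weighted sum of quadratics appears in Sherman's work on area convexity (Ref. 16), where it yields the rate $\log m/N$ for bilinear problems on a box. The new point is to let the movement of the iterates drive the weights. The total weight then stays bounded, which controls the movement in every metric separately. This can be read as a result on chasing nested convex bodies, a problem usually posed for a single norm (Ref. 17).

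Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats matrix inequalities, Section 5 proves the lower bound, and Section 6 concludes.

## 2 A Reweighted Level Algorithm for Convex Programming

Consider the problem

$$(P)\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ \ i=1,\dots,m,\qquad x\in X.$$

Here $X\subseteq\mathbb R^n$ is a given compact convex set and the $f_i$ are continuous convex functions. In the notation of Ref. 2, $f_0=g_0$ and $f_i=-g_i$, and $X$ may be any known compact convex set containing the feasible region. An *evaluation* at $y\in X$ returns $f_i(y)$ and a subgradient $f_i'(y)$ for every $i$.

**Assumption 2.1** Problem (P) has an optimal solution $x^*$, and $f_0(x^*)=0$.

Thus $f_i(x^*)\le0$ for $i=0,\dots,m$, and the task is to make all $m+1$ functions small. Unknown optimal values are discussed in Remark 3.1.

**Assumption 2.2** For each $i$ there are a seminorm $\|\cdot\|_i$ and constants $L_i\ge0$ and $p_i\in[1,2]$ such that

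$$f_i(u)\le f_i(y)+f_i'(y)^T(u-y)+\frac{L_i}{p_i}\|u-y\|_i^{p_i},\qquad u,y\in X.\tag{1}$$

A *prox function* is a continuously differentiable convex function with values in $[0,1]$ on $X$. The algorithm receives a list $\psi_1,\dots,\psi_J$ of prox functions. We write

$$d_j(u,z):=\min\{1,\ \psi_j(u)-\psi_j(z)-\nabla\psi_j(z)^T(u-z)\}.$$

**Assumption 2.3** For each $i$ there are an index $j$ and constants $R_i\ge0$ and $q_i\ge2$ such that

$$\|u-z\|_i^{q_i}\le R_i^{q_i}\,d_j(u,z),\qquad u,z\in X.\tag{2}$$

One prox function for each $f_i$ is enough, so we may always take $J\le m+1$. For example, suppose that $\|x\|_i=\|A_ix\|_q\le1$ on $X$, with $q\ge2$. Then the prox function $\|A_ix\|_q^q$ satisfies (2) with $q_i=q$ and $R_i=2$. Our main case is the following.

**Definition 2.1** Let the $f_i$ be twice continuously differentiable, and let $H_0,\dots,H_m$ be positive semidefinite matrices. Problem (P) is *Euclidean smooth* if $\nabla^2f_i\preceq L_iH_i$ on $X$ for all $i$. It is *$\kappa$-harmonic* if $H_i\preceq\nabla^2f_i\preceq\kappa H_i$ on $X$ for all $i$. In both cases we put $\|h\|_i^2:=h^TH_ih$, and $R_i$ denotes the diameter of $X$ in this seminorm.

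A Euclidean smooth problem satisfies (1) and (2) with $p_i=q_i=2$. The $m+1$ prox functions are

$$\|x-\bar x\|_i^2/R_i^2,\qquad i=0,\dots,m,\tag{3}$$

where $\bar x\in X$ is arbitrary. If $R_i=0$, we use the zero function.

**Definition 2.2** Let $V_i:=\max_Xf_i-\min_Xf_i$. A point $x\in X$ is an *$\epsilon$-solution* if $f_i(x)\le\epsilon V_i$ for $i=0,\dots,m$.

This notion of relative accuracy does not depend on the coordinates or on the scaling of the individual functions.

**Lemma 2.1** (a) If $\nabla^2f_i(x)\preceq\lambda\nabla^2f_i(y)$ for all $i$ and all $x,y\in X$, then (P) is $\lambda^2$-harmonic with $H_i=\nabla^2f_i(\bar x)/\lambda$. Conversely, a $\kappa$-harmonic problem satisfies this condition with $\lambda=\kappa$.

(b) In a $\kappa$-harmonic problem, $R_i^2\le8V_i$.

**Proof.** Part (a) follows from the definitions. For (b), take $u,z\in X$. Then

$$\tfrac14\|u-z\|_i^2\le f_i(u)+f_i(z)-2f_i\big(\tfrac{u+z}2\big)\le2V_i.\qquad\square$$

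Given weights $w^k\in\mathbb R^J$, let $\Omega_k:=\sum_jw_j^k\psi_j$.

**The Reweighted Level Algorithm**

**Step 0** Set $w_j^{-1}=w_j^0:=1/J$ for all $j$. Let $x^0=z^0$ minimize $\Omega_0$ over $X$. Set $k:=1$.

**Step 1** Put $\alpha_k:=2/(k+1)$ and evaluate the functions at
$$y^k:=(1-\alpha_k)x^{k-1}+\alpha_kz^{k-1}.$$

**Step 2** Let $z^k$ minimize $\Omega_{k-1}(z)$ over $z\in X$ subject to

$$f_i(y^k)+f_i'(y^k)^T(z-y^k)\le0,\qquad i=0,\dots,m,\tag{4}$$

$$\nabla\Omega_{k-2}(z^{k-1})^T(z-z^{k-1})\ge0.\tag{5}$$

**Step 3** Put
$$x^k:=(1-\alpha_k)x^{k-1}+\alpha_kz^k,\qquad w_j^k:=w_j^{k-1}\Big(1+\tfrac13d_j(z^k,z^{k-1})\Big).$$
Increase $k$ by one and return to Step 1.

**Remark 2.1** With the prox functions (3), Step 2 minimizes a convex quadratic over $X$ subject to $m+2$ linear inequalities. The algorithm does not use $L_i$, $p_i$, $\kappa$ or $\lambda$. Upper estimates of the diameters may be used in (3), and they then replace the $R_i$ in the error bounds.

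## 3 Analysis

We first check that Step 2 can be carried out.

**Lemma 3.1** Under Assumption 2.1, the point $x^*$ satisfies (4) and (5) for every $k\ge1$.

**Proof.** Inequality (4) follows from convexity and $f_i(x^*)\le0$. By induction, $z^{k-1}$ minimizes $\Omega_{k-2}$ over a convex set containing $x^*$. The optimality condition for that problem gives (5). $\square$

The next lemma is the heart of the analysis. Its bound does not grow with the number of iterations.

**Lemma 3.2** For every $N$ and every $j$,

$$\sum_{k=1}^Nd_j(z^k,z^{k-1})\le4\ln(2J).$$

**Proof.** Write $d_j^k:=d_j(z^k,z^{k-1})$, $\tau_k:=\sum_jw_j^k$ and $\omega_k:=\Omega_{k-1}(z^k)$. The weights do not decrease, and the $\psi_j$ take values in $[0,1]$. Therefore

$$0\le\Omega_{k-1}\le\Omega_k\le\tau_k\quad\text{on }X.\tag{6}$$

By (6), (5) and the definition of $d_j$,

$$\omega_k\ge\Omega_{k-2}(z^k)\ge\Omega_{k-2}(z^{k-1})+\sum_jw_j^{k-2}d_j^k=\omega_{k-1}+\sum_jw_j^{k-2}d_j^k.\tag{7}$$

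Since $w_j^{k-1}\le\frac43w_j^{k-2}$, we obtain

$$\tau_k-\tau_{k-1}=\frac13\sum_jw_j^{k-1}d_j^k\le\frac49(\omega_k-\omega_{k-1}).\tag{8}$$

We sum over $k$ and use $\omega_0\ge0$ and $\omega_N\le\tau_N$. This gives $\tau_N\le1+\frac49\tau_N$, and so

$$\tau_N\le9/5.\tag{9}$$

Finally, $1+d/3\ge(4/3)^d$ for $d\in[0,1]$. Hence

$$\frac1J\Big(\frac43\Big)^{\sum_kd_j^k}\le w_j^N\le2.$$

The claim follows because $\ln(4/3)>1/4$. $\square$

The usual argument for accelerated level methods bounds the error by the movement of the $z^k$. Because (4) is imposed for each function, that argument applies to each function in its own seminorm.

**Lemma 3.3** Under Assumption 2.2, for every $i$ and $N\ge1$,

$$f_i(x^N)\le\frac{2L_i}{N^{p_i}}\sum_{k=1}^N\|z^k-z^{k-1}\|_i^{p_i}.$$

**Proof.** We drop the index $i$. The affine function in (4) is at most $f(x^{k-1})$ at $x^{k-1}$ and at most zero at $z^k$. Moreover, $x^k-y^k=\alpha_k(z^k-z^{k-1})$. Thus (1) gives

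$$f(x^k)\le(1-\alpha_k)f(x^{k-1})+\frac Lp\alpha_k^p\|z^k-z^{k-1}\|^p.$$

Multiply by $A_k:=k(k+1)/2$. We have $A_k(1-\alpha_k)=A_{k-1}$, $A_0=0$, and $A_k\alpha_k^p\le2^{p-1}N^{2-p}$ for $k\le N$. Now sum over $k$, and use $A_N\ge N^2/2$ and $2^p\le2p$. $\square$

We can now state the main convergence result.

**Theorem 3.1** Let Assumptions 2.1–2.3 hold, and put $\Lambda:=\min\{4\ln(2J),N\}$. Then, for all $N\ge1$ and all $i=0,\dots,m$,

$$f_i(x^N)\le\frac{2L_iR_i^{p_i}\,\Lambda^{p_i/q_i}}{N^{\,p_i+p_i/q_i-1}}.\tag{10}$$

In particular, for a Euclidean smooth problem with the prox functions (3),

$$f_i(x^N)\le\frac{2L_iR_i^2\min\{4\ln(2m+2),N\}}{N^2}.\tag{11}$$

**Proof.** Let $j$ be the index assigned to $i$ in Assumption 2.3. By (2), Hölder's inequality, Lemma 3.2 and $d_j\le1$,

$$\sum_k\|z^k-z^{k-1}\|_i^{p_i}\le R_i^{p_i}\sum_k(d_j^k)^{p_i/q_i}\le R_i^{p_i}N^{1-p_i/q_i}\Lambda^{p_i/q_i}.$$

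Substitute this into Lemma 3.3. $\square$

The power of $N$ in (10) is already the best possible for a single function on a high-dimensional $\ell_{q_i}$ ball (Refs. 5 and 7). Combining (11) with Lemma 2.1 gives the following theorem.

**Theorem 3.2** For a $\kappa$-harmonic problem satisfying Assumption 2.1, the algorithm with the prox functions (3) finds an $\epsilon$-solution in

$$\Big\lceil8\sqrt{\kappa\ln(2m+2)/\epsilon}\,\Big\rceil$$

evaluations. If the functions are harmonically convex with constant $\lambda$, the same holds with $\kappa=\lambda^2$ after their Hessians have been computed at one point.

On a box, one list of prox functions serves all Euclidean metrics.

**Theorem 3.3** Let $X=[-1,1]^n$ and $\psi_j(x)=x_j^2/4$ for $j=1,\dots,n$. Let (P) be Euclidean smooth and satisfy Assumption 2.1. Then, for any $m$ and without knowledge of the $H_i$,

$$f_i(x^N)\le4\pi L_iR_i^2\ln(2n)/N^2,\qquad i=0,\dots,m.$$

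**Proof.** We use the $\pi/2$ theorem (Ref. 18) in its dual form. It states that, for every $H\succeq0$, there is a diagonal matrix $D\succeq H$ with $\operatorname{tr}D\le\frac\pi2\max_{x\in X}x^THx$. For $H=H_i$ the maximum is $R_i^2/4$.

Lemma 3.2 gives $\sum_k(z_j^k-z_j^{k-1})^2\le16\ln(2n)$ for every coordinate $j$. Hence $\sum_k\|z^k-z^{k-1}\|_i^2\le2\pi R_i^2\ln(2n)$, and Lemma 3.3 applies. $\square$

**Remark 3.1** Assumption 2.1 was used only to keep Step 2 feasible. If the optimal value is unknown, run $N$ iterations with $f_0-b$ in place of $f_0$. Either Step 2 becomes infeasible, which shows that $b$ is below the optimal value, or (10) holds for $f_0-b$ and all the constraints. Bisection on $b$ therefore removes the assumption, with one run for each bit of the optimal value.

**Remark 3.2** Suppose that $\tilde x\in X$ satisfies $f_i(\tilde x)\le-\gamma V_i$ for all $i\ge1$, where $\gamma>0$. Moving an $\epsilon$-solution towards $\tilde x$ by the fraction $\epsilon/(\epsilon+\gamma)$ gives a feasible point. Its objective value is at most $\epsilon(1+1/\gamma)V_0$.

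## 4 Matrix Inequalities

A matrix inequality $F(x)\preceq0$ is a continuum of constraints $v^TF(x)v\le0$, each with its own metric. We handle it with matrix weights.

Let $\mathcal H$ be a quadratic form on $\mathbb R^n$ whose values are positive semidefinite matrices of order $\nu$. Assume that $\mathcal H(u-z)\preceq I$ for all $u,z\in X$. In the algorithm, put $W_{-1}=W_0:=I/\nu$ and

$$\Omega_k(z):=\operatorname{tr}\big(W_k\mathcal H(z-\bar x)\big),\qquad D_k:=\mathcal H(z^k-z^{k-1}),$$

$$W_k:=W_{k-1}+\tfrac13W_{k-1}^{1/2}D_kW_{k-1}^{1/2}.$$

**Lemma 4.1** For every $N$, we have $\sum_{k=1}^ND_k\preceq\frac12(4+\ln2\nu)^2I$.

**Proof.** Clearly $W_{k-1}\preceq W_k\preceq\frac43W_{k-1}$. So (6)–(9) remain valid with $\tau_k=\operatorname{tr}W_k$ and with $\operatorname{tr}(W_lD_k)$ in place of $\sum_jw_j^ld_j^k$. In particular, $W_N\preceq2I$.

Let $E_k:=W_k-W_{k-1}$ and $G_k(s):=(W_k+sI)^{-1}$ for $s>0$. The eigenvalues $t$ of $G_{k-1}^{1/2}E_kG_{k-1}^{1/2}$ lie in $[0,1/3]$, where $t\le\frac43\big(1-\frac1{1+t}\big)$. Hence

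$$G_{k-1}E_kG_{k-1}\preceq\tfrac43(G_{k-1}-G_k).$$

For a unit vector $v$, summation gives

$$\sum_k\big|E_k^{1/2}G_{k-1}(s)v\big|^2\le\frac43\Big(\frac1{s+1/\nu}-\frac1{s+2}\Big)\le\frac{8/3}{(s+1/\nu)(s+2)}.$$

Now $v^TD_kv=3|E_k^{1/2}W_{k-1}^{-1/2}v|^2$ and $W_{k-1}^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}G_{k-1}(s)\,ds$. By Minkowski's inequality,

$$\Big(\sum_kv^TD_kv\Big)^{1/2}\le\frac{\sqrt8}\pi\int_0^\infty\frac{ds}{\sqrt{s(s+1/\nu)(s+2)}}.$$

The integrals over $[0,1/\nu]$, $[1/\nu,2]$ and $[2,\infty)$ are at most $\sqrt2$, $\ln(2\nu)/\sqrt2$ and $\sqrt2$, respectively. The right-hand side is therefore at most $\frac2\pi(4+\ln2\nu)$, and $4/\pi^2<1/2$. $\square$

Estimates for similar sums occur in the study of adaptive matrix preconditioners (Ref. 19).

**Theorem 4.1** Let $F$ be twice continuously differentiable, with symmetric values of order $\nu$. Suppose that $0\preceq F''(x)[h,h]\preceq C\,\mathcal H(h)$ for all $x\in X$ and all $h$, and that $F(x^*)\preceq0$ for some $x^*\in X$. Replace (4) by $F(y^k)+F'(y^k)[z-y^k]\preceq0$. Then

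$$F(x^N)\preceq\frac{C(4+\ln2\nu)^2}{N^2}\,I.$$

**Proof.** Lemmas 3.1 and 3.3 apply to each function $v^TFv$, with $p=2$, $L=C$ and $\|h\|^2=v^T\mathcal H(h)v$. Now use Lemma 4.1. $\square$

**Theorem 4.2** Let $X$ be the set of real $n\times n$ matrices of spectral norm at most one, and let $\mathcal H(h)=\frac14\operatorname{diag}(h^Th,hh^T)$. Let (P) be Euclidean smooth and satisfy Assumption 2.1. Then the algorithm with matrix weights and the cuts (4) gives, for any $m$ and without knowledge of the $H_i$,

$$f_i(x^N)\le4L_iR_i^2(4+\ln4n)^2/N^2,\qquad i=0,\dots,m.$$

**Proof.** We use the noncommutative little Grothendieck inequality (Ref. 20). For a linear map $T$ from the complex $n\times n$ matrices, with the spectral norm, to a Hilbert space, it provides density matrices $\rho_1,\rho_2$ such that

$$|Th|^2\le\|T\|^2\big(\operatorname{tr}\rho_1h^*h+\operatorname{tr}\rho_2hh^*\big).$$

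The real map $H_i^{1/2}$ has norm $R_i/2$, so its complexification $T$ has $\|T\|^2\le R_i^2/2$. Lemma 4.1 with $\nu=2n$ then gives

$$\sum_k\|z^k-z^{k-1}\|_i^2\le2R_i^2(4+\ln4n)^2.$$

Apply Lemma 3.3. $\square$

## 5 A Lower Bound

In this section a *method* may be randomized and has unlimited computing power. It knows $X$, the $H_i$, $\kappa$ and the optimal value. At each query point of $X$ it receives the germs of all the $f_i$, and hence all their derivatives. Its output is a point of $X$. The description of $X$ is not counted in $m$, and the dimension is unrestricted.

The hard problems hide a word of $S$ letters, and reading each letter takes $\ell$ queries. The delay comes from smoothed maxima of the kind used in Refs. 5 and 7. To produce the logarithm, we let one constraint collect errors from about $\log m$ letters while $X$ stays bounded in its seminorm.

Let $\eta_0,\eta_1,\dots$ be independent random variables with a common smooth even density, bounded by 2 and supported in $[-\frac12,\frac12]$. For a finite vector $v$, put $\sigma(v):=\mathbb E\max_l(v_l+\eta_l)$.

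**Lemma 5.1** The function $\sigma$ is smooth and convex, and has the following properties.

(a) $\max v\le\sigma(v)\le\max v+\frac12$.

(b) An argument with $v_l<\max v-1$ can be deleted without changing $\sigma$ near $v$.

(c) The Hessian $\nabla^2\sigma$ annihilates the all-ones vector, and $\nabla^2\sigma\preceq4I$.

**Proof.** The function is the convolution of a convex function with a smooth density. Parts (a) and (b) follow from Jensen's inequality and $|\eta_l|\le\frac12$.

Adding a constant to all arguments adds that constant to $\sigma$, so the rows of the Hessian sum to zero. The derivative $\partial_l\sigma$ is the probability that the maximum is attained at $l$. It is nonincreasing in the other arguments. Conditioning on the other $\eta$'s shows that it is 2-Lipschitz in $v_l$. Gershgorin's theorem gives (c). $\square$

Fix positive integers $r$, $T$ and $\ell$, and put

$$S:=rT,\qquad\theta:=\frac1{96S},\qquad\delta:=\frac\theta{6\ell+3}.$$

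Let $B$ be the power of two in $[2^{10}S^3,2^{11}S^3)$. Let $K=\mathbb F_2^{\log_2B}$, with the usual bilinear form $\langle\cdot,\cdot\rangle$. A *word* is an element $c=(c_1,\dots,c_S)\in K^S$, and we set $c_0:=0$. The positions are divided into groups $I_g:=\{gr+1,\dots,gr+r\}$, for $0\le g<T$.

The constraints are indexed by $i=(g,e,b,s)$, where $0\le g<T$, $e,b\in K$ and $s\in\mathbb F_2^{I_g}$. Since $r^6\le2^{11+r}$, their number is

$$TB^22^r\le2^{33}T^74^r.\tag{12}$$

Constraint $i$ owns the *blocks* $\beta=(i,j,\gamma)$, with $j\in I_g$ and $\gamma\in K$. Let $E_\beta$ be the set of words $c$ such that

- $c_{gr}=e$ and $c_{j-1}=\gamma$;
- $j$ is the first position in $I_g$ with $\langle b,c_j\rangle=s_j$.

The sets $E_\beta$ belonging to one constraint are pairwise disjoint.

A point $x$ of the polytope $X$ consists of a probability vector $\mu$ on the words and of vectors $\xi_{\beta,l}\in\mathbb R_+^M$, one for each block $\beta$ and each $l=1,\dots,2\ell$. The coordinates of each $\xi_{\beta,l}$ must sum to at most $a_\beta:=\mu(E_\beta)$. The integer $M$ will be chosen below. Define the quadratic form

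$$Q_\beta(x):=a_\beta^2+\frac1{2\ell}\sum_l|\xi_{\beta,l}|^2.$$

On $X$ we have $0\le Q_\beta\le2a_\beta$. Let $H_i$ be the Hessian of $\sum_\beta Q_\beta$, where the sum runs over the blocks of $i$. All these objects are known to the method.

The hidden data are a word $c^*$ and indices $\iota(\beta,l)\in\{1,\dots,M\}$. Call the block $(i,j,\gamma)$ *closed* if $\gamma=c_{j-1}^*$ and $\langle b,c_j^*\rangle\ne s_j$. If $\beta$ is closed, then $c^*\notin E_\beta$.

For a block $\beta$ and $l\le2\ell$, let $\zeta_l$ be coordinate $\iota(\beta,l)$ of $\xi_{\beta,l}$. Let $\zeta_{2\ell+1}:=0$, and put

$$v_0:=0,\qquad v_l:=\frac{a_\beta-\zeta_l-\theta}\delta-3l\quad(1\le l\le2\ell+1).$$

Define $\phi_\beta:=\delta\sigma(v_0,\dots,v_{2\ell+1})$ if $\beta$ is closed, and $\phi_\beta:=\delta\sigma(v_0,\dots,v_{2\ell})$ otherwise. By Lemma 5.1, $\phi_\beta$ vanishes near every point of $X$ with $a_\beta\le\theta$. The same lemma gives, on $X$,

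$$0\le\phi_\beta\le a_\beta,\qquad\text{and}\qquad\phi_\beta\ge a_\beta-2\theta\ \text{ if $\beta$ is closed}.\tag{13}$$

Finally, let $f_0:=0$, $H_0:=0$ and

$$f_i:=\sum_{\beta\text{ owned by }i}\big(6\phi_\beta+Q_\beta-2a_\beta\big)-\frac1{8T}.$$

**Lemma 5.2** This problem is $2^{15}S\ell^2$-harmonic, with $V_i\le8$ and $R_i\le4$. Some point of $X$ satisfies all the constraints strictly.

**Proof.** Consider a direction $\dot x$. By Lemma 5.1(c), we may subtract $\dot a_\beta/\delta$ from every $\dot v_l$ when computing the second derivative of $\phi_\beta$. That derivative is therefore at most

$$\frac4\delta\Big(\dot a_\beta^2+\sum_l\dot\zeta_l^2\Big)\le\frac{8\ell}\delta Q_\beta(\dot x).$$

Hence $H_i\preceq\nabla^2f_i\preceq(1+24\ell/\delta)H_i$, and $1+24\ell/\delta\le2^{15}S\ell^2$.

By disjointness, the $a_\beta$ of one constraint sum to at most one. Each summand of $f_i$ lies in $[-2a_\beta,6a_\beta]$, so $V_i\le8$. Also $\|x\|_i^2=2\sum_\beta Q_\beta(x)\le4$ on $X$, so $R_i\le4$.

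Now let $\mu$ be the point mass at $c^*$, and let each $\xi_{\beta,l}$ put the mass $a_\beta$ on coordinate $\iota(\beta,l)$. Closed blocks have $a_\beta=0$. Thus every argument $v_l$ with $l\ge1$ that occurs is at most $-3$, and all $\phi_\beta$ vanish. Since $Q_\beta=2a_\beta$ at this point, every constraint has the value $-1/(8T)$. $\square$

**Lemma 5.3** If $x\in X$ and $f_i(x)\le1/(4T)$ for all $i$, then $\mu(c^*)\ge1/2$.

**Proof.** Fix $g$. Let $P_g$ consist of the words that agree with $c^*$ at position $gr$ and differ from it somewhere in $I_g$. Put $p:=\mu(P_g)$.

For $b\in K$, consider the constraint $i(b)=(g,c_{gr}^*,b,s)$ with $s_j=\langle b,c_j^*\rangle+1$. All its sets $E_\beta$ lie in $P_g$. Its $r$ blocks $(i(b),j,c_{j-1}^*)$ are closed.

Take $c\in P_g$, and let $j$ be its first position of disagreement in $I_g$. Then $c$ belongs to the set of the closed block $(i(b),j,c_{j-1}^*)$ whenever $\langle b,c_j-c_j^*\rangle=1$. This holds for half of all $b$. So, for some $b$, the closed blocks of $i(b)$ have total mass at least $p/2$. By (13),

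$$\frac1{4T}\ge f_{i(b)}(x)\ge6\Big(\frac p2-2r\theta\Big)-2p-\frac1{8T}=p-\frac1{4T}.$$

Thus $\mu(P_g)\le1/(2T)$ for each $g$. Every word other than $c^*$ lies in some $P_g$. $\square$

**Lemma 5.4** Let $M$ be sufficiently large. For every method making at most $S\ell$ queries, there are hidden data for which its output satisfies $\mu(c^*)\ge1/2$ with probability less than $1/4$.

**Proof.** Choose the letters of $c^*$ and all the indices $\iota(\beta,l)$ independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic method.

Divide the queries into $S$ epochs of $\ell$ queries each. A query *touches* the pair $(j,\gamma)$ if $\mu\{c:c_{j-1}=\gamma\}>\theta$. For each $j$, it touches fewer than $1/\theta$ pairs.

We first run the method against a simulator. To answer a query in epoch $t$, the simulator uses the following function in place of $\phi_\beta$, for $\beta=(i,j,\gamma)$:

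- $\phi_\beta$ itself, if $j<t$;
- zero, if $j\ge t$ and the query does not touch $(j,\gamma)$;
- $\delta\sigma(v_0,\dots,v_{\min\{h,2\ell\}})$, if $j\ge t$ and this is the $h$-th query to touch $(j,\gamma)$.

The answers in epochs $1,\dots,t$ depend on $c^*$ only through $c_1^*,\dots,c_{t-1}^*$. In particular, the simulated output is independent of $c_S^*$. It therefore satisfies $\mu(c^*)\ge1/2$ with probability at most $2/B$.

Let $\mathcal A$ be the event that, for some $j\ge2$, more than $\ell$ queries in epochs $1,\dots,j-1$ touch $(j,c_{j-1}^*)$. These queries are independent of $c_{j-1}^*$, so the expected number of such touches is at most $S\ell/(\theta B)$. Markov's inequality and a union bound give

$$\Pr(\mathcal A)\le96S^3/B\le3/32.$$

Let $\mathcal B$ be the event that, for some block $\beta=(i,j,\gamma)$ and some $h\le2\ell$, the $h$-th query touching $(j,\gamma)$ occurs in an epoch $t\le j$ and has $\zeta_h>\delta$. No answer before that query involves $\iota(\beta,h)$. Fewer than $1/\delta$ coordinates of $\xi_{\beta,h}$ exceed $\delta$. So each pair $(\beta,h)$ contributes at most $1/(\delta M)$. The number of pairs does not depend on $M$, and we choose $M$ so that $\Pr(\mathcal B)\le1/8$.

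Suppose that neither event occurs. We claim that every simulated answer is the true germ. Only blocks with $j\ge t$ need checking, and there are three cases.

1. The pair $(j,\gamma)$ is not touched. Then $a_\beta\le\theta$, and $\phi_\beta$ vanishes near the query.
2. This is touch number $h\le2\ell$. Then $\zeta_h\le\delta$, so $v_l\le v_h-2$ for all $l>h$. Lemma 5.1(b) deletes those arguments.
3. This is touch number $h>2\ell$. Since $\mathcal A$ fails, the pair $(j,c_{j-1}^*)$ is touched at most $2\ell$ times up to the end of epoch $j$. Hence $\gamma\ne c_{j-1}^*$, the block is not closed, and the simulator uses $\phi_\beta$ itself.

Outside $\mathcal A\cup\mathcal B$ the real and simulated runs thus coincide. The success probability is at most $3/32+1/8+2/B<1/4$. $\square$

**Theorem 5.1** There is an absolute constant $\chi>0$ with the following properties.

(a) Let $m\ge2^{66}$ and $N\ge1$. For every method making $N$ queries, there is a Euclidean smooth problem with $m$ constraints on which, with probability at least $3/4$, the output $\hat x$ satisfies

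$$f_i(\hat x)>\chi\,L_iR_i^2\,\frac{\min\{\ln m,N\}}{N^2}\quad\text{for some }i.$$

(b) Let $m^{-1/14}\le\epsilon\le1/32$ and $\kappa\ge2^{15}$. A method that finds an $\epsilon$-solution of every $\kappa$-harmonic problem with $m$ constraints, with probability at least $1/4$, needs at least

$$\chi\min\big\{\kappa,\ \sqrt{\kappa\ln m/\epsilon}\,\big\}$$

queries.

In both parts, the hard problems satisfy Assumption 2.1 and the Slater condition.

**Proof.** If the construction has fewer than $m$ constraints, we repeat one of them.

(a) Take $T=1$, $r=\min\{N,\lfloor\frac14\log_2m\rfloor\}$ and $\ell=\lceil N/r\rceil\le2N/r$. By (12), there are at most $2^{33}\sqrt m\le m$ constraints. By Lemma 5.2, we may take $L_i=2^{15}r\ell^2$, so that $L_iR_i^2\le2^{21}N^2/r$. By Lemmas 5.3 and 5.4, with probability at least $3/4$ some constraint has

$$f_i(\hat x)>1/4\ge2^{-23}L_iR_i^2\,r/N^2.$$

(b) Put $\kappa':=2^{-15}\kappa$ and

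$$r=\min\Big\{\Big\lceil\tfrac14\log_2m\Big\rceil,\lfloor\kappa'\rfloor\Big\},\qquad T=\min\Big\{\Big\lfloor\frac1{32\epsilon}\Big\rfloor,\Big\lfloor\frac{\kappa'}r\Big\rfloor\Big\},\qquad\ell=\Big\lfloor\sqrt{\kappa'/S}\Big\rfloor.$$

These are positive integers. We have $T^7\le2^{-35}\sqrt m$ and $4^r\le4\sqrt m$, so (12) is at most $m$. By Lemma 5.2, the problem is $\kappa$-harmonic, and every $\epsilon$-solution satisfies $f_i\le8\epsilon\le1/(4T)$. By Lemmas 5.3 and 5.4, more than $S\ell\ge\frac12\sqrt{\kappa'S}$ queries are needed. Finally,

$$S\ge\min\Big\{\frac{\kappa'}2,\ \frac{\log_2m}{256\,\epsilon}\Big\}.\qquad\square$$

## 6 Conclusions

On a given bounded domain with known optimal value, giving each smooth function its own Euclidean metric raises the worst-case error of an optimal method by a factor of order $\min\{\log m,N\}$. For $\kappa$-harmonic problems, Theorems 3.2 and 5.1 show that the number of evaluations needed for an $\epsilon$-solution is

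$$\Theta\big(\sqrt{\kappa\log m/\epsilon}\,\big)$$

whenever $m^{-1/14}\le\epsilon\le1/32$ and $\kappa\ge\max\{2^{15},\ln m/\epsilon\}$.

This statement is sharp in $m$, $\epsilon$ and $\kappa$. In terms of the constant $\lambda$ of Ref. 2, Lemma 2.1 only places the factor $\sqrt\kappa$ between $\sqrt\lambda$ and $\lambda$. We have not treated smaller $\epsilon$, queries outside $X$, or methods that evaluate different functions at different points. Nor have we shown that the logarithmic factor in (10) is necessary for other exponents, or that the square of the logarithm is necessary in Section 4.
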